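# A CLASSIFICATION OF THE IMAGE SETS OF THREE FENCHEL-TYPE DUALS FOR REGULAR CONVEX VECTOR OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study three Fenchel-type duals of the convex problem $\text{v-min}_{x\in X}(f+g\circ A)(x)$, assuming that they are feasible. Under a continuity condition their image sets are known to be nested, to have the same maximal elements, and to differ in some examples. We determine how they can differ. In separated locally convex spaces, the image set of the Breckner–Kolumbán dual arises from the largest image set by removing one convex set, its hole. We give a necessary and sufficient condition on the primal data for this hole to be empty. When the image space is $\mathbb R^m$, $m\ge2$, with the componentwise order, we find all triples of image sets that occur under the continuity condition. They are described by the closed upper image and two nested holes. Each hole is an intersection of open half-spaces whose normals are positive weights bounded below on the upper image, and it lies strictly below the corresponding supporting hyperplanes. Every such configuration occurs in Hilbert spaces. In separable Fréchet spaces the only further restriction is that the holes be coanalytic, and then the spaces $\mathbb R^{m+3}$ and $\mathbb R^2$ suffice. In particular, two of the image sets can fail to be Borel for Lipschitz data in finite dimensions.

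*Mathematics Subject Classification.* 49N15, 90C29, 52A20, 28A05.

*Key words and phrases.* Fenchel duality, vector optimization, image set, evenly convex set, recession cone, analytic set.

## 1. Introduction

A vector optimization problem has many duals. The usual way to compare them is through their image sets, that is, the sets of objective values taken at feasible points. One proves inclusions between these sets, shows by examples that the inclusions can be strict, and checks whether the maximal elements agree. This was done for constrained multiobjective problems by Boţ and Wanka [4], and for linear problems by Boţ, S.-M. Grad and Wanka [3]. A systematic account is given in [2].

For Fenchel duality the comparison is due to A. Grad [8]. She attaches three duals to the problem $\text{v-min}_{x\in X}(f+g\circ A)(x)$. The first, $(D^\le)$, is defined by a scalarized inequality. The second, $(D^{BK})$, goes back to Breckner and Kolumbán [5] and uses an equality instead. The third, $(D^{BGW})$, is modelled on [1] and involves the conjugates of the separate components of $f$ and $g$. Write $D^\le$, $D^{BK}$ and $D^{BGW}$ for their image sets. For objectives with values in $\mathbb R^m$, and under a continuity condition, it is proved in [8] that
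$$D^{BK}\subseteq D^{BGW}\subseteq D^\le \tag{1}$$
and that the three sets have the same maximal elements. Two examples show that each inclusion can be strict. A third shows that the main lemma behind converse duality fails for the two smaller sets.

These examples exhibit single points of the differences. We are not aware of a description of the differences themselves, or of a criterion for equality. We therefore ask: *which triples of sets can appear in (1)?*

We answer this under the hypotheses of [8], for feasible duals and $m\ge 2$. The sets $D^\le\setminus D^{BK}$ and $D^\le\setminus D^{BGW}$ turn out to be convex, and we call them holes. A hole is nonempty exactly when a certain closed convex set, built from $f$, $g$ and $A$, lies in a suitable translate of its recession cone. The holes satisfy a short list of necessary conditions (Theorem 6). Our main result (Theorem 8) is that the list is complete: subject to it, the upper image and both holes can be prescribed exactly, boundary points included. This is possible in finite dimensions if and only if the holes are coanalytic.

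Two known notions enter the answer. Intersections of open half-spaces are the evenly convex sets of Fenchel [6]. Upper images contained in a translate of their recession cone were called self-bounded by Ulus [12], who studied them in connection with polyhedral approximation. Our construction also uses the classical fact that a convex function can be irregular at the extreme points of a round domain; see [7] and [10, Section 10].

Section 2 fixes the notation and states the results we quote. In Section 3 we describe the hole of $(D^{BK})$ in separated locally convex spaces and give conditions under which it is empty. Section 4 contains the classification for the image space $\mathbb R^m$, followed by examples.

## 2. Preliminaries

Let $X,Y,V$ be real separated locally convex spaces. Let $K\subseteq V$ be a pointed convex cone with $0\in K\neq\{0\}$. We write $K^+$ for its dual cone and
$$K^{+0}:=\{\lambda\in V^*:\langle\lambda,k\rangle>0\text{ for all }k\in K\setminus\{0\}\}.$$
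Let $f:X\to V\cup\{\infty_K\}$ and $g:Y\to V\cup\{\infty_K\}$ be proper and $K$-convex. Let $A:X\to Y$ be linear and continuous, with $\operatorname{dom}f\cap A^{-1}(\operatorname{dom}g)\ne\emptyset$. For $\lambda\in K^+$, the function $\lambda f$ equals $\langle\lambda,f(\cdot)\rangle$ on $\operatorname{dom}f$ and $+\infty$ elsewhere. Conjugate functions and adjoint operators are marked by a star, and core denotes the algebraic interior.

The primal problem is
$$(P)\qquad \underset{x\in X}{\text{v-min}}\ \Phi(x),\qquad \Phi:=f+g\circ A.$$
Its *upper image* is $\Phi(\operatorname{dom}\Phi)+K$. We denote the closure of this set by $Q$, and put
$$\pi(\lambda):=\inf_{w\in Q}\langle\lambda,w\rangle,\qquad \Gamma:=\{\lambda\in K^{+0}:\pi(\lambda)>-\infty\}. \tag{2}$$
For $\lambda\in K^{+0}$ and $y^*\in Y^*$ let
$$d(\lambda,y^*):=-(\lambda f)^*(-A^*y^*)-(\lambda g)^*(y^*).$$
The image sets of $(D^\le)$ and $(D^{BK})$ are
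$$D^\le=\{v\in V:\langle\lambda,v\rangle\le d(\lambda,y^*)\text{ for some }(\lambda,y^*)\in K^{+0}\times Y^*\},$$
$$D^{BK}=\{v\in V:\langle\lambda,v\rangle= d(\lambda,y^*)\text{ for some }(\lambda,y^*)\in K^{+0}\times Y^*\}.$$
We say that *the dual is feasible* if $D^\le\neq\emptyset$. Otherwise all image sets are empty.

We always have $d(\lambda,y^*)\le\pi(\lambda)$. Consider the regularity condition

$(RC_1)$ $g$ is finite and continuous at $Ax_0$ for some $x_0\in\operatorname{dom}f$.

Under $(RC_1)$, scalar Fenchel duality [13, Section 2.8] gives
$$\pi(\lambda)=\max_{y^*\in Y^*}d(\lambda,y^*)\qquad\text{for all }\lambda\in K^{+0}. \tag{3}$$
From the same source we use that $(h_1+h_2)^*$ is the exact infimal convolution of $h_1^*$ and $h_2^*$, provided $h_1,h_2$ are proper and convex and $h_1$ is finite and continuous.

The recession cone of a nonempty closed convex set $U$ is denoted by $0^+U$. By separation, $a\in0^+U$ if and only if $\ell(a)\ge0$ for every continuous linear functional $\ell$ that is bounded below on $U$. The set $U$ is *self-bounded* if it is contained in a translate of $0^+U$.

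A subset of a Polish space is *analytic* if it is the projection of a Borel subset of a product with another Polish space. It is *coanalytic* if its complement is analytic. We need the following facts.

- Countable unions and Borel images of analytic sets are analytic. Every nonempty analytic set is a continuous image of the irrationals. Every uncountable Polish space contains an analytic set that is not Borel [9, Section 14].
- A Borel subset of a product of Polish spaces with $\sigma$-compact sections has a Borel projection (Arsenin–Kunugui, [9, Theorem 18.18]).
- Let $W\subseteq\mathbb R^m$ be closed, and let $N$ be a multifunction on $W$ with closed graph and with nonempty values in a compact subset of $\mathbb R^m$. Then there are Borel maps $\mu_1,\mu_2,\dots$ on $W$ such that $\{\mu_j(u):j\ge1\}$ is a dense subset of $N(u)$ for each $u$ (Castaing representation, [11, Theorem 14.5]).

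## 3. The Hole of a Fenchel-Type Vector Dual

We begin with a statement about convex sets, which will serve for both $(D^{BK})$ and $(D^{BGW})$. Let $Z$ be a separated locally convex space. Let $U\subseteq Z\times V$ be nonempty, closed and convex, with $U+(\{0\}\times K)=U$. Put
$$d_U(\lambda,z^*):=\inf_{(z,w)\in U}\{\langle\lambda,w\rangle-\langle z^*,z\rangle\},$$
$$\mathcal F_U:=\{(\lambda,z^*)\in K^{+0}\times Z^*:d_U(\lambda,z^*)>-\infty\}.$$
The function $d_U$ is concave, positively homogeneous and weak\* upper semicontinuous, and $\mathcal F_U$ is convex. Let $D^\le(U)$ be the set of all $v\in V$ with $\langle\lambda,v\rangle\le d_U(\lambda,z^*)$ for some $(\lambda,z^*)\in\mathcal F_U$. Define $D^=(U)$ in the same way with equality.

**Definition 1.** *The* hole *of $U$ is the convex set*
$$H(U):=\{v\in V:\langle\lambda,v\rangle<d_U(\lambda,z^*)\text{ for all }(\lambda,z^*)\in\mathcal F_U\}.$$

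**Theorem 1.** *Assume that $\mathcal F_U\ne\emptyset$. Then:*

a) $D^\le(U)=D^=(U)-K$ *and* $D^\le(U)\setminus D^=(U)=H(U)$;

b) $\operatorname{cl}H(U)=\{v\in V:U\subseteq(0,v)+0^+U\}$;

c) $\operatorname{cl}H(U)-(K\setminus\{0\})\subseteq H(U)$.

*Proof.* a) The first equality holds because every $\lambda\in K^{+0}$ maps $K$ onto $[0,+\infty)$. The inclusion $H(U)\subseteq D^\le(U)\setminus D^=(U)$ is clear.

Now let $v\in D^\le(U)\setminus H(U)$. The function $(\lambda,z^*)\mapsto d_U(\lambda,z^*)-\langle\lambda,v\rangle$ is nonnegative at one point of $\mathcal F_U$ and nonpositive at one point of $\mathcal F_U$. On the segment joining them it is finite, concave and upper semicontinuous, hence continuous. So it has a zero, and $v\in D^=(U)$.

b) and c) Define $\widehat H$ like $H(U)$, with $\le$ in place of $<$. This set is closed, and
$$\widehat H-(K\setminus\{0\})\subseteq H(U)\subseteq\widehat H.$$
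Therefore $\widehat H=\operatorname{cl}H(U)$, and c) holds.

Suppose that $U\subseteq(0,v)+0^+U$. For $(\lambda,z^*)\in\mathcal F_U$, the functional $(z,w)\mapsto\langle\lambda,w\rangle-\langle z^*,z\rangle$ is nonnegative on $0^+U$. Hence $d_U(\lambda,z^*)\ge\langle\lambda,v\rangle$, and $v\in\widehat H$.

Conversely, let $v\in\widehat H$ and $(z,w)\in U$, and fix $(\lambda_0,z_0^*)\in\mathcal F_U$. Take any $(\mu,z^*)\in V^*\times Z^*$ with $d_U(\mu,z^*)>-\infty$. Then $\mu\in K^+$, so $(\mu+\varepsilon\lambda_0,z^*+\varepsilon z_0^*)\in\mathcal F_U$ for all $\varepsilon>0$. It follows that
$$\langle\mu+\varepsilon\lambda_0,v\rangle\le\langle\mu+\varepsilon\lambda_0,w\rangle-\langle z^*+\varepsilon z_0^*,z\rangle.$$
Letting $\varepsilon\downarrow0$ gives $\langle\mu,w-v\rangle-\langle z^*,z\rangle\ge0$. Thus $(z,w-v)\in0^+U$. $\square$

For the problem $(P)$ we take $Z=Y$ and
$$U^{BK}:=\operatorname{cl}\{(y,w)\in Y\times V: f(x)+g(Ax+y)\le_K w\text{ for some }x\in X\}.$$
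We write $H^{BK}:=H(U^{BK})$. The next theorem needs no regularity condition.

**Theorem 2** (Criterion for $D^{BK}=D^\le$). *If the dual is feasible, then $D^\le\setminus D^{BK}=H^{BK}$. This set is convex, and*
$$\operatorname{cl}H^{BK}=\{v\in V:U^{BK}\subseteq(0,v)+0^+U^{BK}\}.$$
*In particular, $D^{BK}=D^\le$ if and only if there is no $v\in V$ with $U^{BK}\subseteq(0,v)+0^+U^{BK}$.*

*Proof.* Substituting $y'=Ax+y$, we find for $\lambda\in K^{+0}$ that
$$d_{U^{BK}}(\lambda,y^*)=\inf_{x,y'}\{(\lambda f)(x)+\langle A^*y^*,x\rangle+(\lambda g)(y')-\langle y^*,y'\rangle\}=d(\lambda,y^*).$$
Hence $D^\le(U^{BK})=D^\le$ and $D^=(U^{BK})=D^{BK}$, and Theorem 1 applies. $\square$

When $\Gamma\ne\emptyset$, Theorem 1 also applies to $Q$ itself, with $Z=\{0\}$. We write
$$D_Q:=D^\le(Q)=\{v:\langle\lambda,v\rangle\le\pi(\lambda)\text{ for some }\lambda\in\Gamma\},$$
$$L_Q:=H(Q)=\{v:\langle\lambda,v\rangle<\pi(\lambda)\text{ for all }\lambda\in\Gamma\}.$$
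By Theorem 1 b), $L_Q\ne\emptyset$ if and only if $Q$ is self-bounded. If $(RC_1)$ holds and the dual is feasible, then (3) gives
$$D^\le=D_Q,\qquad H^{BK}\subseteq L_Q. \tag{4}$$

**Corollary 3.** *Assume that $(RC_1)$ holds and the dual is feasible. Then $D^{BK}=D^\le$ in each of the following cases:*

a) *$Q$ is not self-bounded;*

b) $\operatorname{dom}g-A(\operatorname{dom}f)\ne Y$;

c) *$Y\ne\{0\}$ and $d(\lambda,\cdot)$ is finite on all of $Y^*$ for some $\lambda\in K^{+0}$.*

*Proof.* Case a) follows from (4).

Put $M:=\operatorname{dom}g-A(\operatorname{dom}f)$, which is a convex neighbourhood of $0$. Let $Y_0$ be the projection of $U^{BK}$ onto $Y$, so that $M\subseteq Y_0\subseteq\operatorname{cl}M$.

b) Suppose that $v\in H^{BK}$. If $(y,w)\in U^{BK}$, then $(y,w-v)\in0^+U^{BK}$, so $ty\in Y_0$ for all $t\ge1$. Hence $Y_0=Y$. The convex set $M$ is then dense and has interior points, so $M=Y$.

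c) Choose $(y,w)\in U^{BK}$ with $y\neq0$. Since $d(\lambda,y^*)\le\langle\lambda,w\rangle-\langle y^*,y\rangle$, the finite values of $d(\lambda,\cdot)$ are unbounded below. So $H^{BK}=\emptyset$. $\square$

Under the assumptions of Corollary 3, [8, Theorem 3] states that $V\setminus Q\subseteq\operatorname{core}D^\le$. This is the lemma behind converse duality, and [8, Example 12] shows that it can fail for $D^{BK}$. We can now say exactly where it fails.

**Corollary 4.** *Assume that $(RC_1)$ holds and the dual is feasible. Then*
$$(\operatorname{core}D^{BK})\setminus Q=V\setminus(Q\cup\operatorname{cl}H^{BK}).$$
*In particular, $V\setminus Q\subseteq\operatorname{core}D^{BK}$ if and only if $H^{BK}=\emptyset$.*

*Proof.* A point outside $Q\cup\operatorname{cl}H^{BK}$ lies in $\operatorname{core}D^\le$ and has a neighbourhood that misses $H^{BK}$. So it lies in $\operatorname{core}D^{BK}$. By Theorem 1 c), no point of $\operatorname{cl}H^{BK}$ lies in $\operatorname{core}D^{BK}$. The last assertion follows because $H^{BK}\cap Q=\emptyset$. $\square$

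**Remark 1.** Suppose that $g$ is continuous and affine and the dual is feasible. For each $\lambda\in\Gamma$, the only finite value of $d(\lambda,\cdot)$ is then $\pi(\lambda)$, so $H^{BK}=L_Q$. This is the situation in Examples 8, 9 and 12 of [8]. In all three, the hole $H^{BK}$ is as large as (4) permits.

## 4. The classification for $V=\mathbb R^m$

From now on $V=\mathbb R^m$ with $m\ge2$, and $K=\mathbb R^m_+$, so that $K^{+0}=\operatorname{int}\mathbb R^m_+$. The components $f_i$ and $g_i$ of $f$ and $g$ are proper convex functions. The value $f(x)$ is read as $\infty_K$ if some $f_i(x)$ is $+\infty$, and likewise for $g$. The regularity condition of [8] is

$(RC_m)$ there is $x'\in X$ such that every $f_i$ is finite and continuous at $x'$, and every $g_i$ is finite and continuous at $Ax'$.

It implies $(RC_1)$. The feasible points of $(D^{BGW})$ are the tuples
$$(p,q,\lambda,t)\in(X^*)^m\times(Y^*)^m\times\operatorname{int}\mathbb R^m_+\times\mathbb R^m$$
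that satisfy
$$\sum_{i=1}^m\lambda_i(p_i+A^*q_i)=0,\qquad\sum_{i=1}^m\lambda_it_i=0.$$
The $i$-th objective is $-f_i^*(p_i)-g_i^*(q_i)+t_i$. We denote by $D^{BGW}$ the set of objective values that belong to $\mathbb R^m$. Under $(RC_m)$ the inclusions (1) hold [8, Proposition 7].

Let $U^{BGW}\subseteq(X\times Y)^m\times\mathbb R^m$ be the closure of
$$\{((x_i,y_i)_{i=1}^m,w):\text{ there is }x\in X\text{ with }f_i(x+x_i)+g_i(Ax+y_i)\le w_i\text{ for all }i\},$$
and put $H^{BGW}:=H(U^{BGW})$.

**Proposition 5.** *Assume that $(RC_m)$ holds and the dual is feasible. Then $D^\le\setminus D^{BGW}=H^{BGW}$, and*
$$\operatorname{cl}H^{BGW}=\{v:U^{BGW}\subseteq(0,v)+0^+U^{BGW}\}.$$

*Proof.* Let $\lambda\in\operatorname{int}\mathbb R^m_+$. Substituting $x+x_i$ and $Ax+y_i$ as new variables gives
$$d_{U^{BGW}}\big(\lambda,(\lambda_ip_i,\lambda_iq_i)_{i=1}^m\big)=-\sum_{i=1}^m\lambda_i\big(f_i^*(p_i)+g_i^*(q_i)\big) \tag{5}$$
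if $\sum_i\lambda_i(p_i+A^*q_i)=0$. Otherwise the value is $-\infty$. Eliminating $t$ shows that $D^{BGW}=D^=(U^{BGW})$, and this set is nonempty by (1). By (1) and Theorem 1 a),
$$D^\le=D^{BK}-K\subseteq D^{BGW}-K\subseteq D^\le .$$
Hence $D^\le(U^{BGW})=D^\le$, and Theorem 1 gives both assertions. $\square$

The next definition does not refer to any optimization problem.

**Definition 2.** *A nonempty closed convex set $Q\subseteq\mathbb R^m$ is an* upper set *if $Q+\mathbb R^m_+=Q$ and the cone $\Gamma$ defined by (2) is nonempty. A set $H\subseteq\mathbb R^m$ is* $Q$-admissible *if $H\subseteq L_Q$ and $H$ is an intersection of open half-spaces $\{v:\langle\lambda,v\rangle<r\}$ with $\lambda\in\Gamma$ and $r\in\mathbb R$.*

The empty set and $L_Q$ are $Q$-admissible. For an upper set we also have
$$Q=\{w:\langle\lambda,w\rangle\ge\pi(\lambda)\text{ for all }\lambda\in\Gamma\}. \tag{6}$$
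Indeed, if $\pi(\mu)>-\infty$ and $\lambda_0\in\Gamma$, then $\mu+\varepsilon\lambda_0\in\Gamma$ and $\pi(\mu+\varepsilon\lambda_0)\ge\pi(\mu)+\varepsilon\pi(\lambda_0)$ for all $\varepsilon>0$. So the inequalities in (6) imply $\langle\mu,w\rangle\ge\pi(\mu)$.

**Theorem 6** (Necessary Conditions). *Assume that $(RC_m)$ holds and the dual is feasible. Then the closed upper image $Q$ is an upper set, the holes are $Q$-admissible, $H^{BGW}\subseteq H^{BK}$, and*
$$D^\le=D_Q,\qquad D^{BGW}=D_Q\setminus H^{BGW},\qquad D^{BK}=D_Q\setminus H^{BK}.$$
*If $X$ and $Y$ are separable Fréchet spaces, then both holes are coanalytic.*

*Proof.* The three formulas and the inclusions $H^{BGW}\subseteq H^{BK}\subseteq L_Q$ follow from (1), (4), Theorem 2 and Proposition 5.

Let $U$ be $U^{BK}$ or $U^{BGW}$. Since $\{0\}\times Q\subseteq U$, we have $d_U(\lambda,z^*)\le\pi(\lambda)$. So $\Gamma\neq\emptyset$, and all half-spaces in Definition 1 have their normals in $\Gamma$.

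If $X$ and $Y$ are separable Fréchet spaces, so is the corresponding space $Z$. Then $Z^*$ is a countable union of weak\* compact metrizable sets $W_k$. The complement of $H(U)$ is the union over $k$ of the projections onto $\mathbb R^m$ of the sets
$$\{(\lambda,z^*,v)\in\operatorname{int}\mathbb R^m_+\times W_k\times\mathbb R^m:-\infty<d_U(\lambda,z^*)\le\langle\lambda,v\rangle\}.$$
These sets are Borel, because $d_U$ is upper semicontinuous. So the complement of $H(U)$ is analytic. $\square$

For the converse we encode an admissible set by a sublinear function. The value $\chi(\lambda,z)$ below will be the amount by which a dual objective falls short of $\pi(\lambda)$. We identify Hilbert spaces with their duals.

**Lemma 7.** *Let $Q$ be an upper set and let $H$ be $Q$-admissible. There exist a Hilbert space $Z$ and a lower semicontinuous sublinear function $\chi:\mathbb R^m\times Z\to[0,+\infty]$ such that:*

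a) *$\chi(\lambda,0)=0$ for all $\lambda\in\Gamma$;*

b) *$\|z\|\le\min_i\lambda_i$ for all $(\lambda,z)\in\operatorname{dom}\chi$;*

c) *$v\in H$ if and only if $\chi(\lambda,z)<\pi(\lambda)-\langle\lambda,v\rangle$ for all $(\lambda,z)\in\operatorname{dom}\chi$ with $\lambda\in\Gamma$.*

*If $H$ is coanalytic, one can take $Z=\mathbb R^2$.*

*Proof.* **Step 1: the empty set.** Let $H=\emptyset$. On $\mathbb R\times\mathbb R^2$ put $\chi_0(t,z):=\|z\|^2/(t-\|z\|)$ if $\|z\|<t$. Put $\chi_0(0,0):=0$, and $\chi_0:=+\infty$ elsewhere. This function is lower semicontinuous, sublinear and nonincreasing in $t$. Hence $\chi(\lambda,z):=\chi_0(\min_i\lambda_i,z)$ is lower semicontinuous and sublinear, and it satisfies a) and b). It satisfies c) because $\chi(\lambda,\cdot)$ takes arbitrarily large finite values for each $\lambda\in\Gamma$.

From now on $H\ne\emptyset$.

**Step 2: a family of tests for membership in $H$.** Put
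$$\delta_v(\lambda):=\pi(\lambda)-\langle\lambda,v\rangle.$$
The function $\delta_v$ is upper semicontinuous, concave and positively homogeneous. For $v\in H$ it is positive on $\Gamma$, hence nonnegative on $\operatorname{cl}\Gamma$. In particular,
$$\operatorname{cl}\Gamma\cap\operatorname{int}\mathbb R^m_+=\Gamma.$$
Let $\Sigma:=\{\lambda\in\operatorname{cl}\Gamma:\sum_i\lambda_i=1\}$, which is compact and convex.

Since $H$ is admissible, for every $u\notin H$ there is $\lambda_u\in\Sigma\cap\Gamma$ such that
$$\langle\lambda_u,v\rangle<\langle\lambda_u,u\rangle\qquad\text{for all }v\in H. \tag{7}$$
Put $s_u:=\max\{0,\delta_u(\lambda_u)\}$ and $E:=\{(\lambda_u,s_u):u\notin H\}$. The set $E$ is nonempty. We have $s_u<\delta_v(\lambda_u)$ for all $v\in H$, while $s_u\ge\delta_u(\lambda_u)$. Therefore
$$v\in H\iff s<\delta_v(\lambda)\text{ for all }(\lambda,s)\in E. \tag{8}$$
For a fixed $v\in H$, the function $\delta_v$ is bounded above on $\Sigma$. So $E\subseteq\Sigma\times[0,M]$ for some $M$.

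By (8), assertion c) follows from these two properties:

- (c1) $\chi(\lambda,z)<\delta_v(\lambda)$ whenever $v\in H$, $\lambda\in\Gamma$ and $(\lambda,z)\in\operatorname{dom}\chi$;
- (c2) for each $(\lambda,s)\in E$ there is $z$ with $\chi(\lambda,z)=s$.

We shall use the function
$$\rho(\lambda):=\min\Big\{\sum_i b_i^2\lambda_i: b\in\mathbb R^m,\ \sum_ib_i=1\Big\},\qquad\lambda\in\mathbb R^m_+.$$
It equals $(\sum_i1/\lambda_i)^{-1}$ on $\operatorname{int}\mathbb R^m_+$ and $0$ on the boundary. It is concave and continuous, and $\rho(\lambda)\le\min_i\lambda_i$. It also has the following strictness property.

$(*)$ Let $\lambda=\sum_ja_j\lambda^j\in\operatorname{int}\mathbb R^m_+$, where $\lambda^j\in\Sigma$, $a_j>0$ and $\sum_j a_j=1$. If $\rho(\lambda)=\sum_ja_j\rho(\lambda^j)$, then $\lambda^j=\lambda$ for all $j$.

Indeed, the minimizer $b_i=\rho(\lambda)/\lambda_i$ for $\lambda$ must then be a minimizer for each $\lambda^j$. So $b_i\lambda^j_i$ does not depend on $i$. Thus $\lambda^j$ is proportional to $\lambda$, and both lie in $\Sigma$.

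**Step 3: arbitrary $H$.** Write $E=\{(\lambda^\alpha,s_\alpha):\alpha\in I\}$ and let $Z:=\ell^2(I)$. For $z\in Z$ put $a_\alpha:=z_\alpha/\rho(\lambda^\alpha)$. Define
$$\chi(\lambda,z):=\sum_{\alpha\in I}a_\alpha s_\alpha$$
if all $a_\alpha\ge0$ and $\lambda-\sum_{\alpha\in J}a_\alpha\lambda^\alpha\in\operatorname{cl}\Gamma$ for every finite $J\subseteq I$. Otherwise let $\chi(\lambda,z):=+\infty$.

These conditions describe a closed convex cone. On this cone $\sum_\alpha a_\alpha\le\sum_i\lambda_i$, so the series converges, and $\chi$ is the supremum of its finite partial sums. Hence $\chi$ is lower semicontinuous and sublinear. Property a) is clear. Property b) follows from
$$\|z\|\le\sum_\alpha a_\alpha\rho(\lambda^\alpha)\le\sum_\alpha a_\alpha\lambda^\alpha_i\le\lambda_i\qquad(i=1,\dots,m).$$

For (c1), the case $z=0$ is immediate. If $z\ne0$, then (8), the superadditivity of $\delta_v$ and its nonnegativity on $\operatorname{cl}\Gamma$ give
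$$\chi(\lambda,z)<\sum_\alpha a_\alpha\delta_v(\lambda^\alpha)\le\delta_v(\lambda).$$
For (c2), take $\lambda=\lambda^\alpha$ and let $z$ be $\rho(\lambda^\alpha)$ times the $\alpha$-th unit vector.

**Step 4: for coanalytic $H$, the set $E$ can be chosen analytic.** Put
$$N(u):=\{\mu\in\Sigma:\langle\mu,v\rangle\le\langle\mu,u\rangle\text{ for all }v\in H\}.$$
This multifunction has closed graph and compact convex values. Its domain $W$ is closed and contains $\mathbb R^m\setminus H$. Take a Castaing representation $(\mu_j)$ of $N$ on $W$ and redefine
$$\lambda_u:=\sum_{j\ge1}2^{-j}\mu_j(u)\in N(u).$$

Let $u\notin H$. By Step 2, $N(u)$ contains a point $\mu\in\operatorname{int}\mathbb R^m_+$ with $\langle\mu,v-u\rangle<0$ for all $v\in H$. Given $v\in H$, density provides $j$ with $\mu_j(u)\in\operatorname{int}\mathbb R^m_+$ and $\langle\mu_j(u),v-u\rangle<0$. So the new $\lambda_u$ lies in $\Sigma\cap\Gamma$ and satisfies (7).

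The map $u\mapsto(\lambda_u,s_u)$ is Borel and $\mathbb R^m\setminus H$ is analytic. Hence the resulting set $E$ is analytic.

**Step 5: construction in the plane.** Let $S$ be the unit circle in $\mathbb R^2$. Let $G\subseteq S$ consist of the points whose angle is an irrational multiple of a full turn, and write $S\setminus G=\{\theta_1,\theta_2,\dots\}$. There is a continuous surjection $\theta\mapsto(\lambda(\theta),s(\theta))$ from $G$ onto $E$. Let $T\subseteq S\times\Sigma\times[0,M]$ be the closure of its graph. The compact set $T$ has two properties.

- If $(\theta,\lambda,s)\in T$ and $\theta\in G$, then $(\lambda,s)=(\lambda(\theta),s(\theta))$, by continuity.
- If $(\theta,\lambda,s)\in T$ and $v\in H$, then $s\le\delta_v(\lambda)$, by (8) and the upper semicontinuity of $\delta_v$.

At the points added by the closure, the last inequality need not be strict. To restore strictness, put $c:=1$ on $G$ and $c(\theta_k):=1-2^{-k}$. The function $c$ is lower semicontinuous. For all $(\theta,\lambda,s)\in T$ and $v\in H$ we now have
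$$c(\theta)s=0\quad\text{or}\quad c(\theta)s<\delta_v(\lambda). \tag{9}$$

The set
$$C_0:=\{(\lambda,\rho(\lambda)\theta,t):(\theta,\lambda,s)\in T,\ c(\theta)s\le t\le M\}\ \cup\ (\Sigma\times\{0\}\times\{0\})$$
is compact. So $\operatorname{conv}(C_0\cup\{(0,0,1)\})$ is compact, and it does not contain the origin. The cone it generates is therefore closed. This cone is the epigraph of a lower semicontinuous sublinear function $\chi\ge0$ on $\mathbb R^m\times\mathbb R^2$. When $\sum_i\lambda_i=1$, we have
$$\chi(\lambda,z)=\min\{t:(\lambda,z,t)\in\operatorname{conv}C_0\},$$
with $\min\emptyset=+\infty$. Property a) is clear, and b) follows from the concavity of $\rho$.

To prove (c1), we may assume $\lambda\in\Sigma\cap\Gamma$. Write $(\lambda,z,\chi(\lambda,z))$ as a convex combination $\sum_ja_j(\lambda^j,z^j,t_j)$ of points of $C_0$, with all $a_j>0$. By minimality, each $t_j$ is either $0$ or equal to $c(\theta)s$ for some $(\theta,\lambda^j,s)\in T$. If all $t_j$ vanish, then $\chi(\lambda,z)=0<\delta_v(\lambda)$. Otherwise (9) and $\delta_v(\lambda^j)\ge0$ give
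$$\chi(\lambda,z)=\sum_ja_jt_j<\sum_ja_j\delta_v(\lambda^j)\le\delta_v(\lambda).$$

To prove (c2), let $\theta\in G$, $\lambda:=\lambda(\theta)$ and $z:=\rho(\lambda)\theta$. Clearly $\chi(\lambda,z)\le s(\theta)$. For a representation of $(\lambda,z,\chi(\lambda,z))$ as above,
$$\rho(\lambda)=\sum_ja_j\langle\theta,z^j\rangle\le\sum_ja_j\rho(\lambda^j)\le\rho(\lambda).$$
Equality holds throughout. By $(*)$ we have $\lambda^j=\lambda$ for all $j$, and then $z^j=\rho(\lambda)\theta\ne0$. So each point $(\lambda^j,z^j,t_j)$ comes from a point of $T$ with first coordinate $\theta$. The only such point is $(\theta,\lambda(\theta),s(\theta))$, whence $t_j\ge s(\theta)$. Thus $\chi(\lambda,z)=s(\theta)$. $\square$

**Theorem 8** (Realization Theorem). *Let $m\ge2$, let $Q\subseteq\mathbb R^m$ be an upper set, and let $H_2\subseteq H_1$ be $Q$-admissible. Then there is a problem $(P)$ on Hilbert spaces $X$ and $Y$, with lower semicontinuous $f_i$ and $g_i$, that satisfies $(RC_m)$, has upper image $Q$, and has the image sets*
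$$D^{BK}=D_Q\setminus H_1,\qquad D^{BGW}=D_Q\setminus H_2,\qquad D^\le=D_Q.$$
*If $H_1$ and $H_2$ are coanalytic, one can take $X=\mathbb R^{m+3}$ and $Y=\mathbb R^2$.*

*Proof.* Let $(Z_1,\chi_1)$ and $(Z_2,\chi_2)$ be given by Lemma 7 for $H_1$ and $H_2$. The function
$$\Xi(\lambda,y^*,z^*):=-\pi(\lambda)+\max\{\chi_1(\lambda,y^*),\chi_2(\lambda,z^*)\}$$
on $\mathbb R^m\times Z_1\times Z_2$ is proper, lower semicontinuous and sublinear. Put
$$X:=\mathbb R^{m-1}\times Z_1\times Z_2,\qquad Y:=Z_1,\qquad \omega(\xi,y^*,z^*):=\Xi((-\xi,1),y^*,z^*).$$
The function $\omega$ is proper, convex and lower semicontinuous on $X$. Let $\psi:=\omega^*$, so that $\psi^*=\omega$. For $(x,y,z)\in X$ define $A(x,y,z):=-y$ and
$$f_1(x,y,z):=x_1+\|z\|,\qquad f_i(x,y,z):=x_i\quad(1<i<m),\qquad f_m:=\psi.$$
Finally, let $g_i:=0$ for $i<m$ and $g_m:=\|\cdot\|$.

*Regularity.* Let $w=(w',w_m)\in Q$. At each point of $\operatorname{dom}\omega$ we have $\xi\le0$, $\|y^*\|\le1$ and $\|z^*\|\le1$, by Lemma 7 b). We also have
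$$\omega(\xi,y^*,z^*)\ge-\pi(-\xi,1)\ge\langle\xi,w'\rangle-w_m.$$
Therefore
$$\psi(x,y,z)\le w_m+\|y\|+\|z\|\qquad\text{whenever }x\ge w'. \tag{10}$$
So $\psi$ is bounded above on a nonempty open set, and hence continuous there. All the other functions are finite and continuous, so $(RC_m)$ holds.

*The values of $(D^{BGW})$.* Fix $\lambda\in\operatorname{int}\mathbb R^m_+$ and write $\lambda=(\lambda',\lambda_m)$. The conjugates of $f_1,\dots,f_{m-1},g_1,\dots,g_m$ are indicator functions. With $e_i$ denoting the unit vectors of $\mathbb R^{m-1}$, they are finite exactly when
$$p_1=(e_1,0,\zeta),\quad\|\zeta\|\le1,\qquad p_i=(e_i,0,0)\quad(1<i<m),$$
$$q_i=0\quad(i<m),\qquad\|q_m\|\le1.$$
Put $y^*:=\lambda_mq_m$ and $z^*:=-\lambda_1\zeta$. The constraint $\sum_i\lambda_i(p_i+A^*q_i)=0$ becomes $\lambda_mp_m=(-\lambda',y^*,z^*)$. The value in (5) is then
$$-\lambda_m\omega(p_m)=-\Xi(\lambda,y^*,z^*)=\pi(\lambda)-\max\{\chi_1(\lambda,y^*),\chi_2(\lambda,z^*)\}. \tag{11}$$
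By Lemma 7 b), the restrictions $\|y^*\|\le\lambda_m$ and $\|z^*\|\le\lambda_1$ exclude no finite value of (11). Using Lemma 7 a) and c), we obtain
$$H^{BGW}=H_1\cap H_2=H_2.$$

*The values of $(D^{BK})$.* The function $(\lambda g)^*$ is the indicator function of the ball $\|y^*\|\le\lambda_m$, and $-A^*y^*=(0,y^*,0)$. Since $\sum_{i<m}\lambda_if_i$ is finite and continuous, the infimal convolution formula gives
$$(\lambda f)^*(0,y^*,0)=\min_{\|z^*\|\le\lambda_1}\Xi(\lambda,y^*,z^*).$$
For $\lambda\in\Gamma$ the minimum is attained at $z^*=0$. Hence
$$d(\lambda,y^*)=\pi(\lambda)-\chi_1(\lambda,y^*)\qquad(\lambda\in\Gamma).$$
For $\lambda\notin\Gamma$ we have $d(\lambda,\cdot)\equiv-\infty$. So the dual is feasible, and Lemma 7 gives $H^{BK}=H_1$ and $D^\le=D_Q$.

*The upper image.* By weak duality, $\lambda\Phi\ge d(\lambda,0)=\pi(\lambda)$ for all $\lambda\in\Gamma$. So (6) gives $\Phi(\operatorname{dom}\Phi)+K\subseteq Q$. Conversely, (10) gives $\Phi(w',0,0)\le w$ for each $w\in Q$. The upper image is therefore $Q$.

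The formulas for $D^{BK}$ and $D^{BGW}$ now follow from Theorem 2 and Proposition 5. If the holes are coanalytic, then $Z_1=Z_2=\mathbb R^2$. $\square$

Theorems 6 and 8 together answer the question from the introduction. They also show that separable Fréchet spaces produce exactly the same triples of image sets as $X=\mathbb R^{m+3}$ and $Y=\mathbb R^2$. The problems constructed have closed upper image, so they satisfy the hypotheses of the strong and converse duality theorems in [8].

**Corollary 9.** *Let $Q\subseteq\mathbb R^m$ be an upper set. If $Q$ is not self-bounded, then the three image sets coincide for every problem that satisfies $(RC_m)$ and has closed upper image $Q$. If $Q$ is self-bounded, then there is such a problem in finite dimensions for which both inclusions in (1) are strict.*

*Proof.* In the first case the dual is feasible by (3), and $L_Q=\emptyset$, so Theorem 6 applies.

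In the second case $L_Q\ne\emptyset$. This set is coanalytic, by the last part of the proof of Theorem 6 with $Z=\{0\}$. Apply Theorem 8 to $H_1:=L_Q$ and $H_2:=L_Q-(1,\dots,1)$. We have $H_2\ne H_1$, because each $\lambda\in\Gamma$ is bounded above on $L_Q$. $\square$

The first example below computes both holes for a standard problem.

**Example 10.** Let $X=Y$ be a normed space, let $A$ be the identity, and take $g=0$ and $f_i(x)=\|x-a_i\|$ with $a_1,\dots,a_m\in X$. By Remark 1, $H^{BK}=L_Q$.

For a fixed weight $\lambda$, the finite values in (5) are the numbers
$$-\sum_i\lambda_i\langle p_i,a_i\rangle,\qquad\text{where }\|p_i\|\le1\text{ and }\sum_i\lambda_ip_i=0.$$
They form a symmetric interval whose largest element is $\pi(\lambda)$. Hence $H^{BGW}=-(\mathbb R^m\setminus D^\le)$, that is,
$$D^{BGW}=D^\le\cap(-D^\le).$$
For $X=\mathbb R$, $m=2$, $a_1=0$ and $a_2=1$ we have $\pi(\lambda)=\min\{\lambda_1,\lambda_2\}$, and
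$$H^{BK}=-\mathbb R^2_+,\qquad H^{BGW}=\{v\in-\mathbb R^2_+:v_1+v_2<-1\}.$$
Both inclusions in (1) are strict for this problem.

The second example shows that coanalytic holes which are not Borel occur for very regular data.

**Example 11.** Let $m\ge2$, and let $\Gamma_0\subseteq\operatorname{int}\mathbb R^m_+\cup\{0\}$ be a closed convex cone with nonempty interior. Take $Q:=\Gamma_0^+$. Then $\Gamma=\Gamma_0\setminus\{0\}$, $\pi=0$ on $\Gamma$, and
$$L_Q=-\operatorname{int}Q,\qquad D_Q=\mathbb R^m\setminus\operatorname{int}Q.$$
Let $B$ be the closed Euclidean unit ball. Choose $u_0$ with $u_0+B\subseteq-\operatorname{int}Q$, and put $C:=u_0+B-Q$. Let $\Omega$ be the set of unit vectors in $\operatorname{int}\Gamma_0$. For $\lambda\in\Omega$, the only maximizer of $\langle\lambda,\cdot\rangle$ on $C$ is $u_0+\lambda$.

Choose an analytic set $R\subseteq\Omega$ that is not Borel, and let
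$$H:=C\setminus(u_0+R).$$
Every point outside $C$ is strictly separated from $C$ by some $\lambda\in\Gamma$. Every removed point $u_0+\lambda$ is strictly separated from $H$ by $\lambda$. So $H$ is $Q$-admissible, and it is coanalytic.

Apply Theorem 8 with $H_1=H_2=H$. The domain of $\omega$ is bounded, so $\psi$ is finite and globally Lipschitz [10, Corollary 13.3.3]. We obtain convex Lipschitz functions $f_i$ on $\mathbb R^{m+3}$ and $g_i$ on $\mathbb R^2$ for which $D^\le$ is closed. However, the set $D^{BK}=D^{BGW}$ meets $u_0+\Omega$ exactly in $u_0+R$, and so it is not Borel.

**Remark 2.** The dimension of $Y$ in Theorem 8 cannot be lowered. Suppose that the set $H$ of Example 11 equals $H^{BK}$ for a problem with $\dim Y\le1$ and arbitrary $X$.

Let $\lambda\in\Omega$. Then $\lambda\in R$ if and only if
$$-\infty<d(\mu,y^*)\le\langle\mu,u_0+\lambda\rangle$$
for some $\mu\in\operatorname{int}\mathbb R^m_+$ and $y^*\in Y^*$. For such a pair we have $\langle\mu,\cdot\rangle\le d(\mu,y^*)$ on $\operatorname{cl}H=C\supseteq u_0+B$. So equality holds above, and $\mu$ is a positive multiple of $\lambda$. By homogeneity, $R$ is the projection of the Borel set
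$$\{(\lambda,y^*)\in\Omega\times Y^*:d(\lambda,y^*)=\langle\lambda,u_0\rangle+1\}.$$
A level set of a concave function on a line is an interval or has at most two points. The sections of this Borel set are therefore $\sigma$-compact. By the Arsenin–Kunugui theorem $R$ would be Borel, which is a contradiction.

## References

[1] Boţ, R.I., Dumitru, A., Wanka, G., *A new Fenchel dual problem in vector optimization*, Proceedings of the Indian Academy of Sciences, Mathematical Sciences, **119**(2009), 251–265.

[2] Boţ, R.I., Grad, S.-M., Wanka, G., *Duality in Vector Optimization*, Springer Verlag, Berlin, 2009.

[3] Boţ, R.I., Grad, S.-M., Wanka, G., *Classical linear vector optimization duality revisited*, Optimization Letters, **6**(2012), 199–210.

[4] Boţ, R.I., Wanka, G., *An analysis of some dual problems in multiobjective optimization (I), (II)*, Optimization, **53**(2004), 281–300 and 301–324.

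[5] Breckner, W.W., Kolumbán, I., *Dualität bei Optimierungsaufgaben in topologischen Vektorräumen*, Mathematica, **10(33)**(1968), 229–244.

[6] Fenchel, W., *A remark on convex sets and polarity*, Communications du Séminaire Mathématique de l'Université de Lund, Tome Supplémentaire (1952), 82–89.

[7] Gale, D., Klee, V., Rockafellar, R.T., *Convex functions on convex polytopes*, Proceedings of the American Mathematical Society, **19**(1968), 867–873.

[8] Grad, A., *Strong and converse Fenchel duality for vector optimization problems in locally convex spaces*, Studia Universitatis Babeş-Bolyai, Mathematica, **54**(2009).

[9] Kechris, A.S., *Classical Descriptive Set Theory*, Springer Verlag, New York, 1995.

[10] Rockafellar, R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[11] Rockafellar, R.T., Wets, R.J.-B., *Variational Analysis*, Springer Verlag, Berlin, 1998.

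[12] Ulus, F., *Tractability of convex vector optimization problems in the sense of polyhedral approximations*, Journal of Global Optimization, **72**(2018), 731–742.

[13] Zălinescu, C., *Convex Analysis in General Vector Spaces*, World Scientific, Singapore, 2002.
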